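# Parameter Recovery for Interacting Marked Processes without Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation in marked Bernoulli processes, and more generally in generalized linear models with dependent regressors. The link is a Lipschitz monotone vector field that need be neither strongly monotone nor a gradient. For such links, direct fitting is a nonconvex problem, and the variational inequality (VI) estimate can be inconsistent even in an identifiable model. We show that monotonicity nevertheless makes estimation tractable. A deterministic polynomial-time routine recovers the event probabilities from $N$ observations at rate $N^{-1/4}$. If the model is identifiable with constant $\mu$, the same routine recovers the parameters at rate $\mu^{-2}N^{-1/2}$. It also supplies observable error bounds and simultaneous confidence intervals for all linear forms. Both rates are the best possible in polynomial time, up to logarithms and powers of the dimension, unless noisy parities can be learned efficiently. The lower bound holds for one explicit link with two marks and memory depth one. By comparison, exact Least Squares attains the rates $N^{-1/2}$ and $\mu^{-1}N^{-1/2}$.

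## I. Introduction

Records of crimes, neuronal spikes and online messages consist of events that have a time, a place and a category. A basic statistical task is to determine how past events change the chances of later ones. Usually only one trajectory is available, and the dependence on the past is nonlinear.

Juditsky, Nemirovski, Xie and Xie [1] proposed *marked Bernoulli processes* for this purpose. In their model, the vector of event probabilities at time $t$ is $\phi(\eta_t^T\beta)$. The matrix $\eta_t$ is determined by the history, the parameter $\beta$ lies in a known convex set, and the link $\phi$ is a *monotone vector field*. The Least Squares (LS) and Maximum Likelihood problems are then typically nonconvex. Following [2], they estimate $\beta$ by solving a monotone variational inequality (VI), which can be done efficiently.

Monotonicity ensures that this estimate can be computed, but the known bounds on its error require more. The bounds of [2], [3] use strong monotonicity, and those of [4] use a strong Minty condition. Bounds that avoid such conditions are known for scalar links [5] and for gradients of smooth convex functions [6]. They rely on *cocoercivity* [7], which general monotone fields lack. Quantifying the error from the data raises a further difficulty. For nonlinear links, [1, Sec. II-F] leaves open how to compute risk bounds and confidence intervals. The follow-up [3] gives observable risk bounds for strongly monotone links and convex confidence sets for affine ones.

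In this paper we determine what can be achieved in polynomial time for an arbitrary Lipschitz monotone link. The table gives the worst-case errors, with logarithms and powers of the dimension omitted. The constant $\mu$ measures how much the probabilities must change when the parameter changes.

| Quantity | Exact LS (nonconvex) | VI estimate | Best in polynomial time |
|---|---|---|---|
| Event probabilities | $N^{-1/2}$ | may be inconsistent | $N^{-1/4}$ |
| Parameters | $\mu^{-1}N^{-1/2}$ | may be inconsistent | $\mu^{-2}N^{-1/2}$ |

One routine attains both entries of the last column without knowing $\mu$. It also returns a confidence ellipsoid, which provides the risk bounds and intervals sought in [1]. We need no stationarity, mixing or conditional independence across sites. The matching lower bounds assume the hardness of learning parity with noise. Our powers of the dimension are large, and we do not claim that they are optimal.

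The construction rests on the following observation: *on a region where the VI cannot distinguish between parameters, the model is nearly linear*. We therefore use the VI to discard parameters for as long as possible. When it gives no further information, a secant approximation of the model becomes accurate enough to justify a Least Squares cut.

Several ingredients are classical. The inequality behind the observation combines the transportation formula for monotone operators [8] with a Brøndsted–Rockafellar type argument. The shallow-cut ellipsoid method is due to Yudin and Nemirovski; see [9], [10], and see [11] for the use of ellipsoids in solving VI's. Oscillating *nonmonotone* links are a known source of hardness [12], and a quadratic statistical-query gap is known for noisy halfspaces [13]. Our lower bound hides an oscillating link inside a monotone field, by adding a component too small to be detected.

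Section II describes the model and the estimate and proves the performance guarantees. Section III proves their optimality. Two concentration arguments are deferred to the appendix.

## II. Estimating parameters of a process with monotone link

### A. Model

We observe pairs $(\eta_t,y_t)$, $1\le t\le N$. For some filtration $(\mathcal F_t)$, the matrix $\eta_t\in\mathbf R^{\kappa\times m}$ is $\mathcal F_{t-1}$-measurable, the vector $y_t\in\mathbf R^m$ is $\mathcal F_t$-measurable, and

$$\mathbf E\{y_t\mid\mathcal F_{t-1}\}=\phi(\eta_t^T\beta),\qquad \beta\in\mathcal X. \tag{1}$$

The link $\phi$ and the set $\mathcal X$ are known. We make three assumptions.

- **A1.** The vectors $y_t$ and the values of $\phi$ have Euclidean norm at most 1.
- **A2.** The domain $D$ of $\phi$ is convex and contains the closed unit ball around every point $\eta_t^Tx$, $x\in\mathcal X$. For all $u,v\in D$,
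$$(\phi(u)-\phi(v))^T(u-v)\ge0,\qquad \|\phi(u)-\phi(v)\|_2\le\|u-v\|_2 .$$
- **A3.** The set $\mathcal X\subset\mathbf R^\kappa$ is convex and compact with nonempty interior. For a known $\Lambda\ge1$, we have $\|\eta_t^T(x-x')\|_2\le\Lambda$ for all $t$ and all $x,x'\in\mathcal X$.

The unit constants are normalizations. Consider the process of [1] with $K$ sites and $M$ marks. There $m=KM$, the vector $y_t$ lists the indicators of the marks at all sites, and we divide both $y_t$ and the link by $\sqrt K$. If the link is monotone and $L$-Lipschitz within distance $1/L$ of the predictors, we replace $\eta_t$ by $L\eta_t$ and $\phi$ by $\phi(\cdot/L)$. A known offset may be added to $\eta_t^Tx$ without changing any proof, so some parameters may be frozen at known values.

We access $\phi$ through its values and $\mathcal X$ through a separation oracle. We are also given an ellipsoid $E_0\supset\mathcal X$ and a number $V\ge\operatorname{vol}E_0/\operatorname{vol}\mathcal X$.

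Equip sequences $a=(a_1,\dots,a_N)$ of vectors in $\mathbf R^m$ with the inner product $\langle a,a'\rangle_N=\frac1N\sum_ta_t^Ta'_t$ and the associated norm $\|\cdot\|_N$. Set

$$y=(y_t)_t,\qquad Ux=(\eta_t^Tx)_t,\qquad \Phi(x)=(\phi(\eta_t^Tx))_t,\qquad A=U^*U=\frac1N\sum_t\eta_t\eta_t^T .$$

We measure errors in the parameter and in the probabilities by

$$\|x-x'\|_A=\|U(x-x')\|_N,\qquad \rho(x,x')=\|\Phi(x)-\Phi(x')\|_N .$$

By A2, $\rho(x,x')\le\|x-x'\|_A$. For a Bernoulli process, $\rho(x,\beta)$ is the root mean square error of the vector of mark probabilities, taken over all times and sites.

### B. Preliminaries on monotone fields and shallow cuts

The VI estimate of [1] is a point $\bar x\in\mathcal X$ such that $F(\bar x)^T(x-\bar x)\ge0$ for all $x\in\mathcal X$, where

$$F(x)=U^*(\Phi(x)-y)=\frac1N\sum_t\eta_t\big(\phi(\eta_t^Tx)-y_t\big).$$

The field $F$ is monotone on $\mathcal X$.

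*Example: the VI can lose all information.* Take one site with two marks, $\mathcal X=[-1,1]$, and

$$\eta_t^Tx=[x;0],\qquad \phi(u)=[\tfrac14;\tfrac14]+\tfrac1{10}[-u_2;u_1],\qquad D=[-2,2]^2.$$

The model is identifiable, since $\rho(x,\beta)=|x-\beta|/10$. However, $F(x)$ equals $1/4$ minus the frequency of mark 1. It does not depend on $x$, and its distribution does not depend on $\beta$.

In this example the part of the model that $F$ misses is linear. The next lemma shows that this is always approximately so.

**Lemma 1.** *Let $\bar x=\sum_j\lambda_jx_j$ be a convex combination of points of $\mathcal X$. Then*

$$\Big\|\sum_j\lambda_j\Phi(x_j)-\Phi(\bar x)\Big\|_N^2\le4\sum_j\lambda_jF(x_j)^T(x_j-\bar x). \tag{2}$$

*Proof.* Fix $t$ and put

$$u_j=\eta_t^Tx_j,\qquad \bar u=\eta_t^T\bar x,\qquad \bar p=\sum_j\lambda_j\phi(u_j),\qquad r=\bar p-\phi(\bar u).$$

Since $\|r\|_2\le2$, the point $w=\bar u+r/2$ lies in $D$. Monotonicity gives

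$$0\le\sum_j\lambda_j(\phi(u_j)-\phi(w))^T(u_j-w)=\sum_j\lambda_j\phi(u_j)^T(u_j-\bar u)-\tfrac12(\bar p-\phi(w))^Tr .$$

By the Lipschitz bound,

$$(\bar p-\phi(w))^Tr=\|r\|_2^2+(\phi(\bar u)-\phi(w))^Tr\ge\tfrac12\|r\|_2^2 .$$

As $\sum_j\lambda_j(u_j-\bar u)=0$, it follows that

$$\|r\|_2^2\le4\sum_j\lambda_j(\phi(u_j)-y_t)^T(u_j-\bar u).$$

Averaging over $t$ proves (2). ∎

We write ellipsoids in the form

$$E=\{c+Bw:\ \|w\|_2\le4\kappa\},\qquad B\text{ nonsingular}. \tag{3}$$

We use the following fact about *shallow cuts* [9], [10]. For $g\ne0$, the set

$$\{z\in E:\ g^T(z-c)\le2\|B^Tg\|_2\} \tag{4}$$

lies in an explicitly computable ellipsoid of volume at most $e^{-1/(8\kappa+8)}\operatorname{vol}E$. Indeed, the cut has relative depth $-1/(2\kappa)$, and the standard update has volume ratio

$$\Big(1-\frac1{2(\kappa+1)}\Big)\Big(1+\frac3{4(\kappa^2-1)}\Big)^{(\kappa-1)/2}\le e^{-1/(8\kappa+8)} .$$

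The second factor is absent when $\kappa=1$.

### C. Estimation by secant cuts

Given $\epsilon\in(0,1)$, set

$$\delta=4\sqrt{\frac{3\kappa\ln(3\Lambda N)+\ln(2/\epsilon)}N},\qquad q=4\kappa^{3/2}.$$

For an ellipsoid (3), call the $2\kappa$ points $c\pm Be_i$ its *probes*, where $e_i$ are the standard basis vectors. Let $P$ be their convex hull. Every point $c+Bw$ of $E$ has $\|w\|_1\le q$. Associate with $E$ the observable quantities

$$R=\delta+\max_i\|Be_i\|_A,\qquad \nu=2q\delta R .$$

The routine starts with $E=E_0$ and repeats the following tests.

1. *Feasibility cut.* If some probe $x$ is outside $\mathcal X$, take $g\neq0$ such that $g^T(z-x)\le0$ for all $z\in\mathcal X$.
2. *VI cut.* Otherwise, if some probe $x$ has $\|B^TF(x)\|_2\ge\nu$, take $g=F(x)$.
3. *Secant cut.* Otherwise, define a linear map $J$ and a field $G$ by
$$JBe_i=\tfrac12\big[\Phi(c+Be_i)-\Phi(c-Be_i)\big],\qquad G(x)=J^*(\Phi(x)-y).$$
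If some probe $x$ has $\|B^TG(x)\|_2\ge13q^2\nu$, take $g=G(x)$.
4. Otherwise, stop and return $\widehat\beta=c$, together with $E$ and $P$.

In cases 1–3, we replace $E$ by the ellipsoid containing (4). The routine reports failure if the number of cuts exceeds

$$T=8(\kappa+1)\big(\kappa\ln(\Lambda N)+\ln V\big).$$

A pass uses at most $2\kappa$ separation calls, $2\kappa N$ evaluations of $\phi$, and $O(\kappa^2mN+\kappa^3)$ arithmetic operations. The analysis uses only the containment and the volume decrease of the update. The usual outward rounding of ellipsoids [9] can therefore be applied, with a larger constant in $T$.

### D. Performance guarantees

Randomness enters the analysis through a single event. Define a small copy of $\mathcal X$ around the true parameter:

$$Z=\beta+(\Lambda N)^{-1}(\mathcal X-\beta)\subset\mathcal X .$$

**Lemma 2.** *With probability at least $1-\epsilon$,*

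$$|\langle\Phi(z)-y,a\rangle_N|\le\delta(\|a\|_N+\delta) \tag{5}$$

*for all $z\in Z$ and all $a$ of the form $U(x-x')$ or $\Phi(x)-\Phi(x')$ with $x,x'\in\mathcal X$.*

The proof is in the appendix. The lemma also provides a benchmark. Let $\widehat\beta_{\rm LS}$ be a global minimizer of $\|\Phi(x)-y\|_N$ on $\mathcal X$. Comparing its residual with that of $\beta$ and using (5), we see that its error $\rho$ satisfies $\rho^2\le2\delta(\rho+\delta)$. Hence

$$\rho(\widehat\beta_{\rm LS},\beta)\le3\delta. \tag{6}$$

#### 1) Bounding the risk of recovery

Put $\Delta=350\kappa q^3\delta$. Up to logarithms, $\Delta$ is of order $\kappa^6/\sqrt N$. Define the *critical radius*

$$R_*=\max\big\{\|x-\beta\|_A:\ x\in\mathcal X,\ \ \rho^2(x,\beta)\le\Delta(\|x-\beta\|_A+\delta)\big\}. \tag{7}$$

**Theorem 1** (Recovery under an arbitrary monotone link). *Assume A1–A3. With probability at least $1-\epsilon$, the routine stops after at most $T$ cuts, and its output satisfies $\beta\in E$ and $P\subset\mathcal X$. Moreover, every $x\in P$, including $\widehat\beta$, satisfies*

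$$\|x-\beta\|_A\le R_*,\qquad \rho^2(x,\beta)\le\Delta R\le\Delta(R_*+\delta), \tag{8}$$

*where $R$ is the value at termination.*

*Proof.* We work on the event of Lemma 2 and first show that no cut removes a point of $Z$. Suppose $Z\subset E$, and fix $z=c+Bw\in Z$. For a probe $x$ we have $g^T(x-c)\le\|B^Tg\|_2$. Thus $z$ belongs to (4) whenever

$$g^T(z-x)\le\|B^Tg\|_2. \tag{9}$$

This holds for a feasibility cut. From now on, all probes lie in $\mathcal X$, and hence so does $P$.

*Step 1: VI cuts.* For a probe $x$, write $z-x=Bw'$. Then

$$\|w'\|_1\le q+1,\qquad \|w'\|_2\le4\kappa+1,\qquad \|z-x\|_A+\delta\le(q+1)R .$$

Monotonicity and (5) give

$$F(x)^T(z-x)\le F(z)^T(z-x)\le(q+1)\delta R\le\nu .$$

So (9) holds for a VI cut. In the same way, (5) gives $F(z)^T(z-c)\le\nu$.

*Step 2: linearization.* Suppose that no VI cut is available. Then $F(x)^T(x-c)\le\nu$ for every probe $x$. Let

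$$S(x)=\Phi(x)-\Phi(c)-J(x-c).$$

By the definition of $J$,

$$S(c\pm Be_i)=\tfrac12\big[\Phi(c+Be_i)+\Phi(c-Be_i)\big]-\Phi(c).$$

Lemma 1, applied to two opposite probes, shows that $\|S(x)\|_N\le2\sqrt\nu$ at every probe.

Next, let $x_i=c-Be_i$ if $w_i\ge0$, and $x_i=c+Be_i$ otherwise. Then

$$c=\frac{z+\sum_i|w_i|x_i}{1+\|w\|_1}.$$

Apply Lemma 1 to this convex combination. The right side of (2) is at most $4\nu$, and the terms containing $J$ cancel. Therefore

$$\Big\|S(z)+\sum_i|w_i|S(x_i)\Big\|_N\le2(1+\|w\|_1)\sqrt\nu ,$$

and so $\|S(z)\|_N\le2(1+2q)\sqrt\nu$. Since $q\ge4$, every probe $x$ satisfies

$$\|\Phi(z)-\Phi(x)-J(z-x)\|_N\le4(q+1)\sqrt\nu\le5q\sqrt\nu . \tag{10}$$

*Step 3: secant cuts.* By (5) and A2,

$$|\langle\Phi(z)-y,JBe_i\rangle_N|\le\tfrac12\delta\,(2\|Be_i\|_A+\delta)\le\delta R .$$

Consequently $|\langle\Phi(z)-y,J(z-x)\rangle_N|\le(q+1)\delta R\le\nu$. Together with (10), this gives

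$$
\begin{aligned}
G(x)^T(z-x)&=\langle\Phi(x)-\Phi(z),J(z-x)\rangle_N+\langle\Phi(z)-y,J(z-x)\rangle_N\\
&\le-\rho^2(x,z)+5q\sqrt\nu\,\rho(x,z)+\nu\\
&\le-\tfrac12\rho^2(x,z)+13q^2\nu .
\end{aligned}\tag{11}
$$

Thus (9) holds for a secant cut as well.

By induction, all the ellipsoids contain $Z$. Since $\operatorname{vol}Z=(\Lambda N)^{-\kappa}\operatorname{vol}\mathcal X$, at most $T$ cuts can occur. The routine therefore stops, with $\beta\in E$ and $P\subset\mathcal X$.

*Step 4: accuracy.* At termination, every probe $x$ satisfies

$$|G(x)^T(\beta-x)|\le13q^2\nu(4\kappa+1).$$

Taking $z=\beta$ in (11), we obtain

$$\rho^2(x,\beta)\le26(4\kappa+2)q^2\nu\le156\kappa q^2\nu .$$

Now let $x=\sum_j\lambda_jx_j$ be a convex combination of probes. We have $\|B^{-1}(x_j-x)\|_2\le2$ and $\|B^TF(x_j)\|_2<\nu$, so the right side of (2) is at most $8\nu$. Using $\kappa q^2\ge16$, we get

$$\rho^2(x,\beta)\le\Big(\sqrt{156\kappa q^2\nu}+\sqrt{8\nu}\Big)^2\le175\kappa q^2\nu=\Delta R .$$

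Finally, let $x^\circ$ be a probe farthest from $\beta$ in $\|\cdot\|_A$. The triangle inequality for opposite probes gives $\|Be_i\|_A\le\|x^\circ-\beta\|_A$ for every $i$. Hence $R\le\|x^\circ-\beta\|_A+\delta$, and $x^\circ$ is feasible in (7). It follows that all of $P$ lies within distance $R_*$ of $\beta$, and that $R\le R_*+\delta$. ∎

Call the model *identifiable with constant* $\mu\in(0,1]$ if

$$\rho(x,\beta)\ge\mu\|x-\beta\|_A\qquad\text{for all }x\in\mathcal X. \tag{12}$$

This holds for every realization of the regressors when $\|\phi(u)-\phi(v)\|_2\ge\mu\|u-v\|_2$ on $D$. As the example of Section II-B shows, it does not imply strong monotonicity.

**Corollary 1.** *On the event of Theorem 1:*

*(a) Without further assumptions, $\rho(\widehat\beta,\beta)\le\sqrt{\Delta(\Lambda+\delta)}$.*

*(b) If (12) holds, then $\|\widehat\beta-\beta\|_A\le2\Delta/\mu^2$ and $\rho(\widehat\beta,\beta)\le2\Delta/\mu$.*

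*Proof.* Part (a) follows from $R_*\le\Lambda$. Under (12), we have $\mu^2R_*^2\le\Delta(R_*+\delta)$. Since $\delta\le\Delta/\mu^2$, this gives $R_*\le2\Delta/\mu^2$, and (8) completes the proof. ∎

#### 2) Observable error bounds and linear forms of $\beta$

**Corollary 2.** *On the event of Theorem 1, every seminorm $\|\cdot\|$ satisfies*

$$\|\widehat\beta-\beta\|\le q\max_i\|Be_i\|\le q\max\big\{\|x-\beta\|:\ x\in\mathcal X,\ \rho^2(x,\beta)\le\Delta(R_*+\delta)\big\}. \tag{13}$$

*Proof.* The first inequality follows from $\beta=\widehat\beta+Bw$ with $\|w\|_1\le q$. For the second, $\|Be_i\|$ is at most the larger of the two distances $\|\widehat\beta\pm Be_i-\beta\|$, and both probes satisfy (8). ∎

The middle term of (13) is observable and requires $\kappa$ evaluations of the seminorm. In particular, the intervals

$$f^T\widehat\beta\ \pm\ q\|B^Tf\|_\infty,\qquad f\in\mathbf R^\kappa,$$

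cover all the forms $f^T\beta$ simultaneously with probability at least $1-\epsilon$. By the last term of (13), an interval can be wide only if a substantially different value of the form is compatible with nearly the same event probabilities.

### E. Smooth link function

For smooth links, a standard one-step correction [14] moves the large power of $\kappa$ into a lower-order term. Suppose that the Jacobian of $\phi$ is $H$-Lipschitz in operator norm and that $\|\phi(u)-\phi(v)\|_2\ge\mu\|u-v\|_2$ on $D$. Let $\widetilde\beta$ solve the convex problem

$$\min_{x\in\mathcal X}\ \|\Phi(\widehat\beta)+\Phi'(\widehat\beta)(x-\widehat\beta)-y\|_N^2 .$$

Set

$$\Lambda'=\Lambda(1+H\Lambda),\qquad \delta'=4\sqrt{\frac{4\kappa\ln(3\Lambda'N)+\ln(2/\epsilon)}N}.$$

When $A\succ0$, also set $\Gamma=\max_t\|A^{-1/2}\eta_t\|_{\rm op}$.

**Corollary 3.** *With probability at least $1-2\epsilon$, if $A\succ0$, then*

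$$\|\widetilde\beta-\beta\|_A\le\frac{3\delta'}\mu+\frac{4H\Gamma\Delta^2}{\mu^5}.$$

*Proof.* Put

$$a=\Phi'(\widehat\beta)(\widetilde\beta-\beta),\qquad r=\Phi(\beta)-\Phi(\widehat\beta)-\Phi'(\widehat\beta)(\beta-\widehat\beta).$$

Taylor's formula and Corollary 1(b) give

$$\|r\|_N\le\tfrac12H\Gamma\|\widehat\beta-\beta\|_A^2\le2H\Gamma\Delta^2/\mu^4 .$$

The appendix shows that, with probability at least $1-\epsilon$, inequality (5) holds with $\delta'$ for all vectors $\Phi'(x'')(x-x')$, where $x,x',x''\in\mathcal X$. Comparing the objective at $\widetilde\beta$ and at $\beta$ then yields

$$\|a\|_N^2\le2\langle r+y-\Phi(\beta),a\rangle_N\le2\|r\|_N\|a\|_N+2\delta'(\|a\|_N+\delta').$$

Hence $\|a\|_N\le2\|r\|_N+3\delta'$. It remains to note that $\|a\|_N\ge\mu\|\widetilde\beta-\beta\|_A$. ∎

Up to logarithms, the first term is $\mu^{-1}\sqrt{\kappa/N}$, as for exact LS. The second is of order $1/N$ when $\Gamma$ stays bounded and the other parameters are fixed.

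## III. Limits of polynomial-time estimation

By (6), exact LS recovers the probabilities with error at most $3\delta$. Under (12), it recovers the parameter with error at most $3\delta/\mu$. We now show that no efficient method can match these bounds in general. We use the standard conjecture on learning parity with noise [15], [16].

**LPN assumption.** *Let $s\in\{0,1\}^n$. A sample is a pair $(b,\zeta)$, where $b$ is uniform on $\{0,1\}^n$ and $\zeta$ equals $\chi_s(b)=s^Tb\bmod2$, flipped independently with probability $1/4$. No randomized algorithm running in time polynomial in $n$ recovers $s$ from independent samples with probability at least $1/2$, for all large $n$ and all $s$.*

### A. A process with two marks

Let $\tau(v)=\operatorname{dist}(v,2\mathbf Z)$. Define

$$\psi(v)=4^{-j}\tau(4^jv)\quad\text{for }2^{-j}\le v\le2^{1-j},\quad j=1,2,\dots,$$

and $\psi=0$ elsewhere. The pieces vanish at their endpoints, so $\psi$ is 1-Lipschitz, with $0\le\psi\le1/4$. On $D=[-2,2]^2$, set

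$$\phi^\circ(u)=\begin{bmatrix}1/4\\1/4\end{bmatrix}+\frac1{100}\begin{bmatrix}u_1u_2^2\\u_2\,(8+\psi(u_1))\end{bmatrix}. \tag{14}$$

The entries are positive and their sum is less than 1, so they are valid probabilities of two marks. Wherever $\psi'$ exists, the Jacobian of $100\phi^\circ$ is

$$\begin{bmatrix}u_2^2&2u_1u_2\\u_2\psi'(u_1)&8+\psi(u_1)\end{bmatrix}.$$

Its Frobenius norm is less than 13. Its symmetric part is positive semidefinite, because

$$(2u_1+\psi')^2\le25\le4(8+\psi).$$

Integration along segments shows that $\phi^\circ$ is monotone and 1-Lipschitz. On segments where $u_1$ is constant, the derivative $\psi'$ is not needed.

Choose $n\ge2$, an integer $j$ with $2^j\ge n$, and a rational $\gamma\in(0,1]$. Put

$$h=4^{-j},\qquad \mathcal X=[0,h]^n,\qquad N=\lfloor(nh\gamma^2)^{-2}\rfloor\ge n^2 .$$

The process has $n+1$ sites, which are conditionally independent given the past. Each site uses the link (14).

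- The first $n$ sites have predictor 0. The vectors $b_t\in\{0,1\}^n$ indicating which of them have an event are thus independent and uniform. We take $b_0$ uniform as well.
- The last site starts with no event. For $t\ge1$, its predictor is $[\,2^{-j}+\beta^Tb_{t-1};\ \gamma\,]$.

This is a marked Bernoulli process with memory depth one. Only the last site depends on $\beta$, and we take its mark indicators as $y_t$. The first coordinate of its predictor lies in $[2^{-j},2^{1-j}]$. Assumptions A1–A3 hold with $\kappa=n$ and $\Lambda=1$.

For $\beta=hs$ with $s\in\{0,1\}^n$, the mark probabilities at the last site are

$$p_{t1}=\frac14+\frac{\gamma^2}{100}\big(2^{-j}+h\,s^Tb_{t-1}\big),\qquad p_{t2}=\frac14+\frac\gamma{100}\big(8+h\chi_s(b_{t-1})\big). \tag{15}$$

The first mark carries a linear signal proportional to $\gamma^2$. The second carries a signal proportional to $\gamma$, but only through a parity. The second signal makes the model identifiable.

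**Lemma 3.** *Let $\beta\in\{0,h\}^n$ and $N\ge n^4$. With probability tending to one as $n\to\infty$, uniformly in $\beta$, condition (12) holds with $\mu=\gamma/(400n)$, and $\|v\|_A\ge\|v\|_\infty/4$ for all $v\in\mathbf R^n$.*

The proof is in the appendix.

### B. Lower bounds

**Theorem 2** (Hardness for a fixed monotone link). *Suppose that $h$ and $\gamma$ are computable in time polynomial in $n$, and that $1/h$ and $1/\gamma$ are polynomially bounded in $n$. Under the LPN assumption, neither of the following can be computed from the trajectory in polynomial time with success probability at least $2/3$, for all large $n$ and all $\beta\in\{0,h\}^n$:*

*(i) a vector $\widehat\beta$ with $\|\widehat\beta-\beta\|_\infty<h/2$;*

*(ii) numbers $\widehat p_1,\dots,\widehat p_N$ with $\frac1N\sum_t|\widehat p_t-p_{t2}|\le10^{-4}\gamma h/n$.*

*Proof.* Given LPN samples $(b_t,\zeta_t)$, $0\le t\le N$, we simulate a trajectory. At site $i\le n$ and time $t$, we record no event if $b_{ti}=0$, and a uniformly random mark otherwise. At the last site and time $t\ge1$, we draw marks 1 and 2 with probabilities

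$$p'_1=\frac14+\frac{\gamma^22^{-j}}{100}\qquad\text{and}\qquad\frac14+\frac\gamma{100}\Big(8+h\big(2\zeta_{t-1}-\tfrac12\big)\Big).$$

Condition on all the vectors $b_t$. In both the simulated process and the true process with $\beta=hs$, the states of the last site are then independent. Since $\mathbf E\{2\zeta-\frac12\mid b\}=\chi_s(b)$, the simulated probability of mark 2 is exactly $p_{t2}$.

The probabilities of the other two states differ from the true ones by at most $nh\gamma^2/100$, and their simulated values are at least $1/4$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence at each time, we find that the divergence between the trajectories is at most

$$8N(nh\gamma^2/100)^2\le8\cdot10^{-4}.$$

By Pinsker's inequality, their total variation distance is at most $0.02$. An algorithm for (i) or (ii) therefore succeeds on the simulated data with probability at least $2/3-0.02$.

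In case (i), rounding $\widehat\beta/h$ gives $s$.

In case (ii), round each $\widehat p_t$ to the nearer of the two possible values of $p_{t2}$. These values differ by $\gamma h/100$, so we obtain $\chi_s(b_{t-1})$ correctly for all but at most $N/(50n)$ indices.

Split the indices into $\lfloor N/(2n)\rfloor\ge N/(4n)$ blocks of length $2n$, discarding any remainder. At most 8% of the blocks contain an error. The vectors in a given block fail to span $\mathbf F_2^n$ with probability at most $2^{-n}$. By Markov's inequality, with probability at least $1-10\cdot2^{-n}$, at most 10% of the blocks fail to span. Gaussian elimination then returns $s$ in a majority of the blocks.

Since $N$ is polynomial in $n$, either case recovers $s$ in polynomial time with probability at least $1/2$ for large $n$. This contradicts the LPN assumption. ∎

Part (ii) allows arbitrary fitted probabilities, which need not come from any parameter value. It also concerns the mean absolute error, which is at most the root mean square error.

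**Corollary 4** (Optimality of the rates). *Under the LPN assumption, there are no constants $C,c>0$ for which a polynomial-time estimate satisfies one of the following guarantees, with probability at least $3/4$, on all the processes of Section III-A:*

*(a) $\rho(\widehat\beta,\beta)\le\kappa^CN^{-1/4-c}$;*

*(b) $\|\widehat\beta-\beta\|_A\le\kappa^C\mu^{-2+c}N^{-1/2}$ whenever (12) holds.*

*Proof.* Take $j=\lceil\log_2n\rceil$ and $\gamma=n^{-k}$, where $k$ is a large fixed integer. Then $h\asymp n^{-2}$ and $N\asymp n^{4k+2}$.

The bound in (a) is $O(\gamma n^{C-4kc})$. If $4kc>C+3$, it is $o(\gamma h/n)$, which contradicts Theorem 2(ii).

For (b), use Lemma 3 with $\mu=\gamma/(400n)$. Since $N^{-1/2}\asymp nh\gamma^2$, with probability at least $3/4-o(1)$ we obtain

$$\|\widehat\beta-\beta\|_\infty\le4\|\widehat\beta-\beta\|_A=O(n^{C+3}\gamma^ch).$$

If $kc>C+3$, this is $o(h)$, which contradicts Theorem 2(i). ∎

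*Remark* [The domain of the link]. Assumption A2 requires monotonicity on a neighborhood of the predictors, and this cannot be dropped. On the segment $D=[0,1]\times\{1\}$, the link

$$\phi(u)=\big[\tfrac14;\ \tfrac14+\tfrac1{100}(8+\psi(u_1))\big]$$

is monotone, because its increments are orthogonal to the segment. Use it at the last site with $\gamma=1$. With $p_1'=1/4$, the simulation in the proof of Theorem 2 is then exact for every $N$. Under the LPN assumption, no polynomial-time estimate for this link has error $\kappa^CN^{-c}$ for any $C,c>0$.

## References

[1] A. Juditsky, A. Nemirovski, L. Xie, and Y. Xie, "Convex parameter recovery for interacting marked processes," arXiv:2003.12935, 2020.

[2] A. Juditsky and A. Nemirovski, "Signal recovery by stochastic optimization," arXiv:1903.07349, 2019.

[3] A. Juditsky, A. Nemirovski, Y. Xie, and C. Xu, "Generalized generalized linear models: Convex estimation and online bounds," arXiv:2304.13793, 2023.

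[4] L. Zhu, J. Lee, and Y. Xie, "Beyond maximum likelihood: Variational inequality estimation for generalized linear models," arXiv:2511.03087, 2025.

[5] S. Kakade, A. T. Kalai, V. Kanade, and O. Shamir, "Efficient learning of generalized linear and single index models with isotonic regression," in *Proc. NeurIPS*, 2011.

[6] A. Agarwal, S. Kakade, N. Karampatziakis, L. Song, and G. Valiant, "Least squares revisited: Scalable approaches for multi-class prediction," in *Proc. ICML*, 2014.

[7] J.-B. Baillon and G. Haddad, "Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones," *Israel J. Math.*, vol. 26, 1977.

[8] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, "$\varepsilon$-enlargements of maximal monotone operators: Theory and applications," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*. Kluwer, 1999.

[9] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988, ch. 3.

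[10] R. G. Bland, D. Goldfarb, and M. J. Todd, "The ellipsoid method: A survey," *Oper. Res.*, vol. 29, 1981.

[11] H.-J. Lüthi, "On the solution of variational inequalities by the ellipsoid method," *Math. Oper. Res.*, vol. 10, 1985.

[12] M. J. Song, I. Zadik, and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," in *Proc. NeurIPS*, 2021.

[13] I. Diakonikolas, J. Diakonikolas, D. M. Kane, P. Wang, and N. Zarifis, "Near-optimal bounds for learning Gaussian halfspaces with random classification noise," in *Proc. NeurIPS*, 2023.

[14] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998, sec. 5.7.

[15] A. Blum, M. Furst, M. Kearns, and R. J. Lipton, "Cryptographic primitives based on hard learning problems," in *Proc. CRYPTO*, 1993.

[16] A. Blum, A. Kalai, and H. Wasserman, "Noise-tolerant learning, the parity problem, and the statistical query model," *J. ACM*, vol. 50, 2003.

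## Appendix

### Proof of Lemma 2

Put

$$\xi=y-\Phi(\beta),\qquad \ell=3\kappa\ln(3\Lambda N)+\ln(2/\epsilon),\qquad \delta_0=\sqrt{\ell/N}=\delta/4 .$$

Then $\|\xi\|_N\le2$ and $1/N\le\min(\delta_0,\delta_0^2)$.

Consider the norm whose unit ball is $\mathcal X-\mathcal X$. By the usual volume argument, $\mathcal X$ contains a $(\Lambda N)^{-1}$-net in this norm with at most $(3\Lambda N)^\kappa$ points. Replacing $x$ by a nearest net point changes each of $Ux$ and $\Phi(x)$ by at most $1/N$ in $\|\cdot\|_N$.

Let $a$ be a vector of either type in the lemma, formed from two net points. Each $a_t$ is $\mathcal F_{t-1}$-measurable, and $\|a\|_N\le\Lambda$. The variable $y_t^Ta_t$ lies in an interval of length $2\|a_t\|_2$. By Hoeffding's lemma and successive conditioning,

$$\mathbf E\exp\big\{\lambda N\langle\xi,a\rangle_N-\tfrac12\lambda^2N\|a\|_N^2\big\}\le1\qquad\text{for }\lambda>0 .$$

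Hence, except with probability $e^{-\ell}$,

$$\langle\xi,a\rangle_N\le\tfrac12\lambda\|a\|_N^2+\delta_0^2/\lambda. \tag{16}$$

Apply (16) to both types of vectors, all ordered pairs of net points, and all $\lambda=2^{-i}$ with $0\le i\le\lceil\log_2(2\Lambda N)\rceil$. There are at most $2(3\Lambda N)^{2\kappa+1}$ such inequalities, so all of them hold with probability at least $1-\epsilon$.

The number $\lambda_*=\delta_0/(\|a\|_N+\delta_0)$ lies in $[(2\Lambda N)^{-1},1]$. Choosing a grid value $\lambda\in[\lambda_*/2,\lambda_*]$ gives

$$\langle\xi,a\rangle_N\le\tfrac52\delta_0(\|a\|_N+\delta_0).$$

A general $a$ is within $2/N$ of one formed from net points. Also, $\rho(z,\beta)\le1/N$ for $z\in Z$. Therefore

$$
\begin{aligned}
\langle y-\Phi(z),a\rangle_N&\le\tfrac52\delta_0\Big(\|a\|_N+\frac2N+\delta_0\Big)+\frac4N+\frac{\|a\|_N}N\\
&\le\tfrac72\delta_0\|a\|_N+\tfrac{23}2\delta_0^2\le\delta(\|a\|_N+\delta).
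\end{aligned}
$$

Exchanging $x$ and $x'$ gives the bound on the absolute value. ∎

For Corollary 3, run the same argument on the vectors $a=\Phi'(x'')(x-x')$, using a $(\Lambda'N)^{-1}$-net and $\ell=4\kappa\ln(3\Lambda'N)+\ln(2/\epsilon)$. We still have $\|a\|_N\le\Lambda$. Moving the three points to the net changes $a$ by at most $\Lambda(2+H\Lambda)/(\Lambda'N)\le2/N$. The union bound involves at most $(3\Lambda'N)^{3\kappa+1}$ inequalities. This yields (5) with $\delta'$ in place of $\delta$.

### Proof of Lemma 3

For $v\in[-1,1]^n$, define

$$Q(v)=\frac1N\sum_{t=1}^N\tau(v^Tb_{t-1}).$$

The function $\tau$ is even and subadditive, so $\tau(a)+\tau(a+v_i)\ge\tau(v_i)=|v_i|$ for every real $a$. Averaging over the $i$-th bit shows that $\mathbf EQ(v)\ge\|v\|_\infty/2$.

Each summand lies in $[0,1]$ and is $n$-Lipschitz in $v$ with respect to $\|\cdot\|_\infty$. The cube has a $(16n^2)^{-1}$-net with at most $(17n^2)^n$ points. Apply Hoeffding's inequality on this net with deviation $1/(8n)$. It gives

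$$Q(v)\ge\tfrac12\|v\|_\infty-\frac1{4n}\qquad\text{for all }v\in[-1,1]^n,$$

except with probability at most $(17n^2)^ne^{-N/(32n^2)}$. This probability tends to zero when $N\ge n^4$.

On this event, $Q(v)\ge\|v\|_\infty/4$ whenever $\|v\|_\infty\ge1/n$. If $\|v\|_\infty\le1/n$, then $\tau(v^Tb)=|v^Tb|$, so the same bound follows by homogeneity. Since $\|v\|_A\ge Q(v)$, homogeneity also gives $\|v\|_A\ge\|v\|_\infty/4$ on all of $\mathbf R^n$.

Finally, let $x\in\mathcal X$ and $v=(x-\beta)/h\in[-1,1]^n$. For every integer $k$ and real $a$, we have $|\tau(k+a)-\tau(k)|=\tau(a)$. Keeping only the second coordinate of the link, we obtain

$$\rho(x,\beta)\ge\frac{\gamma h}{100}\,Q(v)\ge\frac\gamma{400}\|x-\beta\|_\infty\ge\frac\gamma{400n}\|x-\beta\|_A .$$

This is (12) with $\mu=\gamma/(400n)$. ∎
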